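\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\co}[1]{\mathcal C_{#1}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Toric codes in a fixed number of variables achieve capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the decoding radius of toric codes for random noise. Fix $m$ and $\eps>0$, let $P\subseteq[0,q-2]^m$ be any convex polytope, and let $R$ be the rate of its toric code. For large $q$, a codeword is determined with high probability by a random fraction $R+\eps$ of its symbols. It also remains the nearest codeword when the other symbols are replaced by random values. The threshold $R$ is optimal. Both statements hold on every grid whose sides are large compared with the logarithm of its size, with no assumption of symmetry. Erasures are corrected by linear algebra. Errors are corrected in polynomial time, up to the same threshold, if the alphabet is an extension of sufficiently large constant degree of a field containing the grid, and the grid either is a product of subgroups or leaves a margin around $P$.
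\end{abstract}

\section{Introduction}

Let $\F_q$ be a finite field and let $S=S_1\times\cdots\times S_m$ be a grid, with $S_i\subseteq\F_q^*$ and $s_i=|S_i|\ge2$. We put
\[
n=|S|,\qquad s=\min_i s_i,\qquad \Box=[0,s_1-1]\times\cdots\times[0,s_m-1].
\]
For a convex polytope $P\subseteq\R^m$, whose vertices need not be integral, $\cL_q(P)$ is the $\F_q$-span of the monomials $X^u$ with $u\in P\cap\Z^m$. The \emph{toric code} $\co P\subseteq\F_q^S$ consists of the words $\ev(f)=(f(x))_{x\in S}$ with $f\in\cL_q(P)$. The classical case, which goes back to Hansen \cite{Han00}, is the full torus $S=(\F_q^*)^m$. If $P\subseteq\Box$, then $\ev$ is injective, so the code has dimension $k=|P\cap\Z^m|$ and rate $R=R(P)=k/n$. We write $\Delta$ for the Hamming distance.

Much of the literature concerns the minimum distance of $\co P$, which is related to Minkowski decompositions inside $P$ \cite{LS06,SS09}. Decoding algorithms for worst-case errors were given in \cite{GT11,Han17} and, for an arbitrary polytope, by Brazitikos, Garefalakis and Tzanaki \cite{BGT}. The last of these interpolates on a pyramid over $P$, and its radius involves both the volume and the shape of $P$. For $m=1$ and suitable prime fields, list decoding is now possible up to the fraction $1-R-\eps$ of errors \cite{BCPZZ}. For $m\ge2$, however, the relative distance is typically far below $1-R$, and it may tend to zero at constant rate.

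It is natural to ask whether this loss affects most error patterns or only exceptional ones. Let $A_p$ be the random subset of $S$ that contains each point independently with probability $p$.

\begin{problem}[Random Erasures]\label{pr:erasures}
Recover $f\in\cL_q(P)$ from the set $A_p$ and the values of $f$ on it.
\end{problem}

\begin{problem}[Random Polynomial Reconstruction]\label{pr:errors}
Recover $f\in\cL_q(P)$ from a word $y\in\F_q^S$ that agrees with $f$ on $A_p$ and has independent uniform entries elsewhere. The set $A_p$ is not given.
\end{problem}

These are the decoding problems for the erasure channel and the $q$-ary symmetric channel. Fewer than $k$ values never determine $f$, so neither problem can be solved reliably for $p\le R-\eps$. As $q\to\infty$, a family of codes \emph{achieves capacity} if $p\ge R+\eps$ suffices for every fixed $\eps>0$.

Kudekar et al.\ \cite{KKMPSU} proved that Reed--Muller codes achieve capacity on erasure channels; see \cite{AS23,RP24} for other channels. Their proof uses double transitivity, and the extension in \cite{KCP16} needs point stabilizers with large orbits. For a general polytope, the only symmetries at hand are the translations of the torus, and on a general grid even these are lost. The closest earlier result is due to Pfister, Sprumont and Z\'emor \cite{PSZ26}. They show that, under mild assumptions, tensor products of capacity-achieving codes achieve capacity on the erasure channel. This applies to Problem~\ref{pr:erasures} when $P$ is a box.

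In this work we treat every polytope and every grid. The main result is Theorem~\ref{thm:erasures}: for $P\subseteq\Box$ and $p\ge R+\eps$, the set $A_p$ fails to determine $f$ with probability at most
\[
n^2\exp\left(-\frac{\eps^2s}{50m^2}\right).
\]
Theorem~\ref{thm:errors} gives the same threshold for Problem~\ref{pr:errors}, under nearest codeword decoding, as soon as $s/\ln n$ is large in terms of $m$ and $\eps$. This includes the full torus for all large $q$. The decoding radius for random noise therefore depends, asymptotically, only on the number of lattice points of $P$.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:basic} treats erasures on products of subgroups, where the idea is easiest to see. There we also obtain a bound for individual symbols that does not depend on $m$. Section~\ref{sec:improved} replaces symmetry by convexity and proves the main result, and Section~\ref{sec:errors} passes from erasures to errors. Section~\ref{sec:algorithm} solves Problem~\ref{pr:errors} up to capacity in polynomial time under two further assumptions: the grid lies in a subfield of sufficiently large constant index, and either it is a product of subgroups or $P$ leaves a margin in $\Box$. We do not obtain such an algorithm for errors on the full torus of $\F_q$ itself.

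\section{Preliminaries}\label{sec:prelim}

\paragraph{Ranks of random sets.}
Let $C\subseteq\F_q^S$ be a linear code. Its support $\supp C$ is the set of points at which some word of $C$ is non-zero. For $A\subseteq S$, put
\[
I_C(A)=\{c\in C: c|_A=0\},\qquad \rk_C(A)=\dim C-\dim I_C(A).
\]
We say that $A$ \emph{determines} $C$ if $I_C(A)=0$. The points whose value cannot be recovered from the other points of $A$ form the set
\[
N_C(A)=\{x\in S: x\in\supp I_C(A\setminus\{x\})\}.
\]
This set grows with $C$, shrinks as $A$ grows, and contains $\supp I_C(A)$. The events $x\in N_C(A_p)$ and $x\in A_p$ are independent. We set $A_p=S$ for $p>1$, and we write $r_C(p)=\E\rk_C(A_p)$. The next lemma is a form of the area theorem \cite{AKB04}.

\begin{lemma}\label{lem:area}
For $0<p<1$ we have $r_C'(p)=\E|N_C(A_p)|$. The function $r_C$ is non-decreasing and concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
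Differentiating the product measure gives
\[
r_C'(p)=\sum_{x\in S}\E\bigl[\rk_C(A_p\cup\{x\})-\rk_C(A_p\setminus\{x\})\bigr].
\]
The difference in brackets is the indicator of $x\in N_C(A_p)$. Hence $r_C'$ is non-negative and non-increasing on $(0,1)$, and $r_C$ is constant on $[1,\infty)$.
\end{proof}

The following result of Talagrand is used only in Theorem~\ref{thm:alldim}.

\begin{theorem}[\cite{Tal94}, Corollary 1.2]\label{thm:talagrand}
There is an absolute constant $K$ with the following property. Let $\Omega$ be an increasing family of subsets of $S$, and put
\[
\mu(p)=\Pr[A_p\in\Omega],\qquad \iota(p)=\max_{z\in S}\Pr[A_p\in\Omega,\ A_p\setminus\{z\}\notin\Omega].
\]
If $0<p<1$ and $\iota(p)\le\alpha\le1$ with $\alpha>0$, then $\mu(p)(1-\mu(p))\ln(1/\alpha)\le K\mu'(p)$.
\end{theorem}

\paragraph{Minkowski sums and layers.}
Adding a small box to $P$ changes the rate only a little.

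\begin{lemma}\label{lem:sum}
Let $P\subseteq\Box$ and $B=\prod_i[0,b_i]$, where the $b_i\ge0$ are integers. Then
\[
|(P+B)\cap\Z^m|\le k+\prod_i(s_i+b_i)-n.
\]
If $\sum_ib_i/s_i\le1$, the right side is at most $k+2n\sum_ib_i/s_i$.
\end{lemma}

\begin{proof}
Add the sides of $B$ one at a time. By convexity, the $i$-th step adds exactly $b_i$ lattice points on each lattice line in direction $i$ that meets the current polytope. There are at most $\prod_{l<i}(s_l+b_l)\prod_{l>i}s_l$ such lines, and the resulting sum telescopes. The last claim follows from $e^t-1\le2t$ on $[0,1]$.
\end{proof}

Write $S=S_1\times S'$, $\Box=[0,s_1-1]\times\Box'$ and $n'=|S'|$. If the line $\R\times\{u\}$ meets $P$, denote the intersection by $[\alpha_u,\alpha_u+\ell_u]\times\{u\}$. The \emph{layers} of $P$ are the sets
\[
P^{(i)}=\{u\in\R^{m-1}: \R\times\{u\}\text{ meets $P$ and }\ell_u\ge i\},\qquad i=0,1,2,\ldots.
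\]

\begin{lemma}\label{lem:layers}
If $P\subseteq\Box$, the layers form a decreasing sequence of polytopes in $\Box'$, possibly empty, and $\sum_{i\ge0}|P^{(i)}\cap\Z^{m-1}|\le k+n'$.
\end{lemma}

\begin{proof}
The set $P^{(i)}$ is the projection of $P\cap(P-(i,0,\ldots,0))$. Each of the at most $n'$ lattice points $u\in P^{(0)}$ contributes $\lfloor\ell_u\rfloor+1$ to the sum. The chord above $u$ contains at least $\lfloor\ell_u\rfloor$ lattice points of $P$.
\end{proof}

\section{Basic Method}\label{sec:basic}

In this section each $S_i$ is a subgroup of $\F_q^*$. The group $S$ then acts transitively on the coordinates of every toric code $C$, by $f(X)\mapsto f(gX)$. Consequently, every subspace $U\subseteq C$ satisfies
\begin{equation}\label{eq:density}
\dim U\le\frac{\dim C}{n}\,|\supp U|.
\end{equation}
Indeed, take a set $T$ of $\dim C$ points that determines $C$. Every translate $gT$ also determines $C$, so $\dim U\le|gT\cap\supp U|$. Averaging over $g$ gives \eqref{eq:density}.

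Our strategy is to compare the code with those of slightly larger polytopes. As long as the rate stays below $p$, each enlargement multiplies the expected number of unrecoverable points by a factor greater than one. This number never exceeds $n$, so it must have been very small at the start. We include a box $B$ in the statement for later use; the case $B=\{0\}$ concerns $\co P$ itself.

\begin{theorem}\label{thm:basic}
Assume that the $S_i$ are subgroups. Let $P\subseteq\Box$, let $B=\prod_i[0,b_i]$ with integers $b_i\ge0$, and let $C=\co{P+B}$. If $\eps>0$ and $R+2\sum_ib_i/s_i+\eps\le p\le1$, then for every $x\in S$
\[
\Pr[x\in N_C(A_p)]\le\exp\left(-\frac{\eps^2s}{4m}\right).
\]
\end{theorem}

\begin{proof}
Put $A=A_p$, $C_j=\co{P+B+[0,j]^m}$, $N_j=N_{C_j}(A)$ and $\rho_j=\dim C_j/n$. By transitivity, $h_j=\Pr[x\in N_j]$ does not depend on $x$.

For each $x\in A\cap N_j$, choose $c_x\in C_j$ that vanishes on $A\setminus\{x\}$ but not at $x$. These words are linearly independent. We claim that they are supported in $N_{j+1}$. Let $c_x(z)\ne0$. If $z=x$, then $z\in N_j\subseteq N_{j+1}$. Otherwise $z_i\ne x_i$ for some $i$, and the word $(X_i-x_i)c_x\in C_{j+1}$ vanishes on all of $A$ but not at $z$. This proves the claim.

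By \eqref{eq:density}, $|A\cap N_j|\le\rho_j|N_{j+1}|$. Taking expectations, we obtain
\[
p\,h_j\le\rho_j\,h_{j+1}.
\]
For $0\le j\le\eps s/(2m)$, Lemma~\ref{lem:sum} gives $\rho_j\le p-(\eps-2jm/s)$, and hence $\rho_j/p\le e^{-(\eps-2jm/s)}$. The sum of $\eps-2jm/s$ over these integers $j$ is at least the corresponding integral, which is $\eps^2s/(4m)$. Since every $h_j$ is at most $1$, the bound on $h_0$ follows.
\end{proof}

The next bound is weaker for fixed $m$, but it is uniform in the number of variables.

\begin{theorem}\label{thm:alldim}
There is an absolute constant $M$ such that, if the $S_i$ are subgroups, $P\subseteq\Box$, $\eps>0$ and $R+\eps\le p\le1$, then for every $x\in S$
\[
\Pr[x\in N_{\co P}(A_p)]\le\frac{M}{\eps\ln s}.
\]
\end{theorem}

\begin{proof}
Let $C=\co P$ and $C_i=C+X_iC$. Put $h(t)=\Pr[x\in N_C(A_t)]$ and $h_i(t)=\Pr[x\in N_{C_i}(A_t)]$. These functions are non-increasing and $h_i\ge h$. By transitivity and Lemmas~\ref{lem:area} and~\ref{lem:sum},
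\[
\int_0^1h=R,\qquad\int_0^1(h_i-h)\le\frac1s.
\]
Consider the increasing family $\Omega=\{A:x\notin N_C(A)\}$, which does not depend on the coordinate $x$. Let $z\ne x$ and choose $i$ with $z_i\ne x_i$. If $A\setminus\{z\}\notin\Omega$, multiplication by $X_i-z_i$ shows that $x\in N_{C_i}(A)$. Hence $\iota\le\max_i(h_i-h)$.

Let $\tau=s^{-1/2}$. For $\tau\le t\le1$, monotonicity gives
\[
\tau\bigl(h_i(t)-h(t-\tau)\bigr)\le\int_{t-\tau}^t(h_i-h)\le\tau^2,
\]
so $\iota(t)\le\tau+h(t-\tau)-h(t)$. It follows that $\int_0^1\iota\le3\tau$. Thus $\iota\le s^{-1/4}$ outside a set of measure at most $3s^{-1/4}$, and Theorem~\ref{thm:talagrand} yields
\[
\int_0^1h(1-h)\le3s^{-1/4}+\frac{4K}{\ln s}.
\]
The left side is at least $h(p)\int_0^p(1-h)\ge h(p)(p-R)\ge\eps h(p)$.
\end{proof}

\section{Improved Method}\label{sec:improved}

We now allow an arbitrary grid, on which the averaging behind \eqref{eq:density} is unavailable. We run the same argument with the slices $H_a=\{a\}\times S'$, $a\in S_1$, in place of points. The role of \eqref{eq:density} is taken by an inequality involving the layers of $P$. These are again convex, so we can use induction on $m$. For a polytope $Q\subseteq\Box'$, the code $\co Q$, its rate $R(Q)$ and the random sets all refer to $S'$.

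\begin{prop}\label{prop:step}
Let $g,\delta\ge0$ and suppose that $\E\dim I_{\co Q}(A_{R(Q)+g})\le\delta n'$ for every polytope $Q\subseteq\Box'$. Let $b$ be an integer with $1\le b\le s_1/2$, and put $\eta=b/s_1$. Then for every polytope $P\subseteq\Box$ and every $p\ge R+g+(2b+1)/s_1$,
\[
\frac1n\,\E\dim I_{\co P}(A_p)\le(1+\eta)^{1-b}+\Bigl(1+\frac1\eta\Bigr)\delta.
\]
\end{prop}

\begin{proof}
We may assume that $p\le1$. Put $i_0=s_1-2b$, $D_i=\co{P^{(i)}}$ and $D=D_{i_0}$, so that $D_0\supseteq D_1\supseteq\cdots\supseteq D$. For $0\le j\le b$, let $V_j$ be the space of words
\[
c(a,x')=\sum_{u\in P^{(0)}\cap\Z^{m-1}}f_u(a)\,(x')^u,\qquad (a,x')\in S_1\times S',
\]
subject to the following rule. If $\ell_u\ge i_0$, then $f_u$ is an arbitrary function on $S_1$. Otherwise $f_u$ is a polynomial with exponents in $[\alpha_u,\alpha_u+\ell_u+j]$. We have $\co P\subseteq V_0$, and $V_j+X_1V_j\subseteq V_{j+1}$ for $j<b$. Moreover, $V_0$ contains every word all of whose slices lie in $D$.

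For a subspace $W$ with $D\subseteq W\subseteq\F_q^{S'}$, define
\[
\psi(W)=\frac1{s_1}\Bigl(b\dim W+\sum_{i=0}^{i_0-1}\dim(W\cap D_i)+b\dim D\Bigr).
\]
Then $\dim D\le\psi(W)\le\dim W$.

\smallskip
\emph{Step 1: a bound for subspaces.} Let $U\subseteq V_b$ and $W_a\supseteq D$, $a\in S_1$, be subspaces such that $c(a,\cdot)\in W_a$ for all $c\in U$ and all $a$. We claim that
\begin{equation}\label{eq:slices}
\dim U\le\sum_{a\in S_1}\psi(W_a).
\end{equation}
List $S_1$ as $a_0,\ldots,a_{s_1-1}$, and let $U_i$ consist of the words of $U$ that vanish on the first $i$ slices. Let $c\in U_i$ with $i\ge b$. The monomials $(x')^u$ are linearly independent on $S'$, so every $f_u$ vanishes at $i$ points of $\F_q^*$. If $f_u\ne0$, this forces $\ell_u\ge i_0$ or $\ell_u+b\ge i$. Hence $c(a_i,\cdot)\in D_{\min(i-b,\,i_0)}$. The restriction of $U_i$ to $H_{a_i}$ has kernel $U_{i+1}$, so
\[
\dim U\le\sum_{i=0}^{b-1}\dim W_{a_i}+\sum_{i=b}^{s_1-b-1}\dim(W_{a_i}\cap D_{i-b})+b\dim D.
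\]
Averaging over the cyclic shifts of the list gives \eqref{eq:slices}.

\smallskip
\emph{Step 2: a bound for ranks.} Every subspace $W\supseteq D$ of $\F_q^{S'}$ satisfies
\begin{equation}\label{eq:rank}
r_W(p)\ge\psi(W)+\eta(\dim W-\dim D)-\delta n'.
\end{equation}
Indeed, for $A\subseteq S'$ we have $\rk_W(A)\ge\rk_{W\cap D_i}(A)\ge\dim(W\cap D_i)-\dim I_{D_i}(A)$. With $p_i=R(P^{(i)})+g$, the hypothesis gives
\[
r_W(p_i)\ge\dim(W\cap D_i)-\delta n'.
\]
Also $r_W(1)=\dim W$. Consider the $s_1$ numbers consisting of $p_0,\ldots,p_{i_0-1}$ and $2b$ copies of $1$. By Lemma~\ref{lem:layers}, their mean is at most $R+g+(2b+1)/s_1\le p$. By Lemma~\ref{lem:area}, $r_W(p)$ is at least the mean of $r_W$ at these numbers, which proves \eqref{eq:rank}.

\smallskip
\emph{Step 3: the recursion.} Put $A=A_p$ and $A^a=\{x':(a,x')\in A\}$, and let
\[
W_{j,a}=\{c(a,\cdot):c\in I_{V_j}(A\setminus H_a)\}.
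\]
This random space contains $D$ and is independent of $A^a$. Fix $j<b$ and let $U=\sum_aI_{V_j}(A\setminus H_a)$. The restriction of $U$ to $A$ has kernel $I_{V_j}(A)$. The images of the summands are supported on the disjoint sets $A\cap H_a$. Therefore
\begin{equation}\label{eq:dimU}
\dim U=\dim I_{V_j}(A)+\sum_a\rk_{W_{j,a}}(A^a).
\end{equation}
Next, $c(a,\cdot)\in W_{j+1,a}$ for every $c\in U$ and every $a$. It suffices to check this for $c\in I_{V_j}(A\setminus H_{a'})$. It is clear if $a'=a$. If $a'\ne a$, the word $(X_1-a')c\in V_{j+1}$ vanishes on all of $A$, and its slice at $a$ is $(a-a')c(a,\cdot)$.

We may thus apply \eqref{eq:slices} to $U$. Taking expectations in \eqref{eq:dimU}, we find
\[
\E\dim I_{V_j}(A)+\sum_a\E\,r_{W_{j,a}}(p)\le\sum_a\E\,\psi(W_{j+1,a}).
\]
Put $\Psi_j=\sum_a\E[\psi(W_{j,a})-\dim D]$, so that $0\le\Psi_j\le n$. By \eqref{eq:rank} and $\dim W\ge\psi(W)$,
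\[
\E\dim I_{V_j}(A)+(1+\eta)\Psi_j\le\Psi_{j+1}+\delta n\qquad(0\le j<b).
\]
The cases $j\ge1$ give $\Psi_1\le(1+\eta)^{1-b}n+\delta n/\eta$. The case $j=0$ gives $\E\dim I_{\co P}(A)\le\Psi_1+\delta n$.
\end{proof}

\begin{theorem}\label{thm:erasures}
Let $S$ be any grid, let $P\subseteq\Box$ be a polytope, and let $0<\eps\le1$. For every $p\ge R+\eps$,
\[
\Pr[A_p\text{ does not determine }\co P]\le n^2\exp\left(-\frac{\eps^2s}{50m^2}\right).
\]
Outside this event, Gaussian elimination solves Problem~\ref{pr:erasures} with $O(n^3)$ operations in $\F_q$.
\end{theorem}

\begin{proof}
Put $\theta=\eps/(5m)\le1/5$, so that the claimed bound is $n^2e^{-\theta^2s/2}$. It exceeds $1$ if $\theta s<2$, so assume that $\theta s\ge2$.

With no variables, the grid is one point and the code is either $0$ or $\F_q$. The hypothesis of Proposition~\ref{prop:step} then holds with $g=\delta=0$. We add the variables one at a time, using $b=\lceil\theta s_i\rceil$ for the factor $S_i$. This choice satisfies
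\[
\theta\le\eta\le\tfrac12,\qquad\frac{2b+1}{s_i}\le5\theta,\qquad(1+\eta)^{1-b}\le2(1+\theta)^{-\theta s}\le2e^{-\theta^2s/2}.
\]
Each step therefore replaces $g$ by $g+5\theta$ and $\delta$ by $2e^{-\theta^2s/2}+(2/\theta)\delta$. After $m$ steps we have $g=\eps$ and
\[
\delta\le(2/\theta)^me^{-\theta^2s/2}\le s^me^{-\theta^2s/2}\le ne^{-\theta^2s/2}.
\]
Finally, $\Pr[I_{\co P}(A_p)\ne0]\le\E\dim I_{\co P}(A_p)\le\delta n$.
\end{proof}

\begin{remark}
Fix $m\ge2$ and let all $s_i=s$. Theorem~\ref{thm:erasures} allows a gap $\eps$ of order $\sqrt{(\ln s)/s}$, and no smaller order works for all polytopes. For even $s$, the code of $[0,s/2-1]\times[0,s-1]^{m-1}$ is a direct sum of $s^{m-1}$ Reed--Solomon codes of rate $1/2$. If $p=1/2+o(\sqrt{(\ln s)/s})$, each of them independently receives too few symbols with probability $s^{-o(1)}$.
\end{remark}

\begin{remark}
The theorem also applies to the pyramid decoder of \cite{BGT}. Suppose that $\lambda P\subseteq\Box$ and $\sum_{j=0}^{\lambda}|jP\cap\Z^m|>n$. That decoder finds $Q(X,Y)\ne0$, of degree at most $\lambda$ in $Y$, such that $Q(X,f)$ lies in $\cL_q(\lambda P)$ and vanishes wherever $f$ agrees with $y$. So $f$ is a root of $Q$ whenever the agreement set determines $\co{\lambda P}$. For random error positions and \emph{arbitrary} error values, $p\ge R(\lambda P)+\eps$ therefore suffices for list decoding, with the failure bound of Theorem~\ref{thm:erasures}.
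\end{remark}

\section{Random Errors}\label{sec:errors}

To pass from erasures to errors, we need to control the number of unrecovered symbols on the rare occasions when erasure decoding fails. Transfers from erasures to errors for binary codes appear in \cite{HSS21}, and inequality \eqref{eq:moment} below is an elementary analogue of an inequality of Samorodnitsky \cite{Sam20} used there.

\begin{prop}\label{prop:errors}
Let $C\subseteq\F_q^S$ be a linear code, and let $p_0\ge0$ and $\gamma>0$ satisfy $p_0+3\gamma\le1$. Assume that
\[
\Pr[I_C(A_{p_0})\ne0]\le\delta\le\frac1n,\qquad q^\gamma\ge256\gamma^{-5}\ln^2(n+1).
\]
Let $p_0+2\gamma\le p\le1$, and let $y$ agree with a fixed codeword on $A_p$ and have independent uniform entries elsewhere. Then this codeword is the unique one nearest to $y$, except with probability at most $\delta/\gamma+2\sqrt\delta$.
\end{prop}

\begin{proof}
By linearity, assume that the codeword is $0$. Resetting an entry of $y$ to $0$ never decreases $\Delta(c,y)-\Delta(0,y)$, so we may take $p=p_0+2\gamma\le1-\gamma$. Write $I=I_C$.

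\smallskip
\emph{Step 1: removing points.} Given $A\subseteq S$, form $A'$ by keeping each of its points independently with probability $1-2\gamma$. Call $A$ \emph{good} if $A'$ determines $C$ with probability at least $1-\gamma$. Since $p(1-2\gamma)\ge p_0$, Markov's inequality shows that $A_p$ is good except with probability at most $\delta/\gamma$.

Let $A$ be good and $T\subseteq A$. Whenever $A'$ determines $C$, we have $\dim I(A\setminus T)\le|A'\cap T|$. Taking expectations and using $1-2\gamma\le(1-\gamma)^2$, we get
\begin{equation}\label{eq:good}
\dim I(A\setminus T)\le(1-\gamma)|T|.
\end{equation}

\smallskip
\emph{Step 2: the unrecovered symbols.} Let $w=|\supp I(A_p)|$ and $\kappa=\gamma^2/(2\ln(n+1))$. We show that
\begin{equation}\label{eq:w}
\E e^{\kappa w/2}\le4.
\end{equation}
Put $p_1=p_0+\gamma$. Every set function $\phi$ with $0\le\phi(A\setminus\{x\})-\phi(A\cup\{x\})\le1$ for all $A$ and $x$ satisfies
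\begin{equation}\label{eq:moment}
\ln\E e^{\gamma\phi(A_{p_1})}\le\gamma\,\E\phi(A_{p_0}).
\end{equation}
To see this, condition on one point and apply induction to the others. The two conditional means of $\phi(A_{p_0})$ differ by some $t\in[0,1]$, and it remains to note that
\[
\ln\bigl(p_1+(1-p_1)e^{\gamma t}\bigr)\le(1-p_1)(1+\gamma)\gamma t\le(1-p_0)\gamma t.
\]
For $\phi=\dim I$ we have $\E\phi(A_{p_0})\le n\delta\le1$. Hence $\Pr[\dim I(A_{p_1})>j]\le2e^{-\gamma j}$ for all real $j\ge0$.

Now realize $A_p$ as $A_{p_1}\cup A''$, where $A''$ is an independent random set of density $\gamma/(1-p_1)\ge\gamma$. Fix $A_{p_1}$ with $\dim I(A_{p_1})\le j$. Then $I(A_p)$ is one of the at most $(n+1)^j$ spaces $I(A_{p_1}\cup Z)$ with $|Z|\le j$, and $A''$ misses its support. The set $A''$ misses a given set of at least $t$ points with probability at most $e^{-\gamma t}$. Choosing $j=\gamma t/(2\ln(n+1))$, we obtain
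\[
\Pr[w\ge t]\le2e^{-\kappa t}+e^{-\gamma t/2}\le3e^{-\kappa t}\qquad(t\ge0).
\]
Integration gives \eqref{eq:w}.

\smallskip
\emph{Step 3: competing codewords.} Suppose that $A=A_p$ is good and that $\Delta(c,y)\le\Delta(0,y)$ for some non-zero $c\in C$. Put $T=A\cap\supp c$, $u=|T|$ and $A^\circ=A\setminus T$. On $T$, the word $y$ agrees with $0$ and not with $c$. So $c$ agrees with $y$ on a set $E\subseteq\supp c\setminus A$ of size $u$. Since $c\in I(A^\circ)$, this space is non-zero and its support contains $T$ and $E$.

We take a union bound over the triples $(A^\circ,T,E)$. We have
\[
\Pr[A_p=A^\circ\cup T]=\Bigl(\frac p{1-p}\Bigr)^u\Pr[A_p=A^\circ]\le\gamma^{-u}\Pr[A_p=A^\circ].
\]
Given $A_p=A^\circ\cup T$, the vector $y|_E$ is uniform. By \eqref{eq:good}, it extends to a word of $I(A^\circ)$ with probability at most $q^{-\gamma u}$. With $\xi=(\gamma q^\gamma)^{-1/2}$, the union bound is therefore at most
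\[
\E\Bigl[\mathbf 1_{w>0}\sum_u\binom wu^2\xi^{2u}\Bigr]\le\E\bigl[\mathbf 1_{w>0}\,e^{2\xi w}\bigr]\le\bigl(\delta\,\E e^{4\xi w}\bigr)^{1/2}.
\]
The assumption on $q$ says that $4\xi\le\kappa/2$, so this is at most $2\sqrt\delta$ by \eqref{eq:w}.
\end{proof}

\begin{theorem}\label{thm:errors}
For every $m$ and $\eps>0$ there are $M,c_0>0$ with the following property. Let $S$ be a grid with $s\ge M\ln n$, let $P\subseteq\Box$ be a polytope, and let $R+\eps\le p\le1$. Then, in Problem~\ref{pr:errors}, $\ev(f)$ is the unique codeword nearest to $y$ with probability at least $1-e^{-c_0s}$.
\end{theorem}

\begin{proof}
Take $\gamma=\eps/4$ and $p_0=R+\gamma$. Theorem~\ref{thm:erasures} allows $\delta=n^2\exp(-\gamma^2s/(50m^2))$. For large $M$, this is at most $\exp(-\gamma^2s/(100m^2))$ and at most $1/n$. Since $q>s\ge M\ln2$ and $n+1\le q^m$, the condition on $q$ in Proposition~\ref{prop:errors} also holds for large $M$. The result follows from that proposition.
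\end{proof}

\paragraph{Example.}
Let $q=2t+3$, $S=(\F_q^*)^2$ and $P=\operatorname{conv}\{(0,0),(2t,t),(t,2t)\}$. The area of $P$ is $3t^2/2$, so $R\to3/8$ as $q\to\infty$. The space $\cL_q(P)$ contains all polynomials in $X_1X_2$ of degree at most $3t/2$, so the relative distance is at most $1/4+o(1)$. No decoder can uniquely correct all patterns of more than a fraction $1/8+o(1)$ of errors. By Theorem~\ref{thm:errors}, the same code corrects a fraction $5/8-\eps$ of random errors.

\section{Decoding Algorithm}\label{sec:algorithm}

Theorem~\ref{thm:errors} does not say how to find the nearest codeword. We now give an efficient decoder when $q=q_0^\nu$ and $S\subseteq(\F_{q_0}^*)^m$. Write $\co P^0$ for the toric code over $\F_{q_0}$. A basis of $\F_q$ over $\F_{q_0}$ splits each word $y$ into components $y_1,\ldots,y_\nu\in\F_{q_0}^S$, and identifies $\co P$ with the $\nu$-fold interleaving of $\co P^0$.

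The algorithm follows the error-locating method of Pellikaan \cite{Pel92}, with one locator shared by all components as in \cite{BKY03}. Its correctness reduces to an erasure property of an auxiliary code, as in the decoder of \cite{SSV17} for Reed--Muller codes. The results above are what allow it to reach capacity. Products of words are taken coordinatewise.

\medskip\noindent
{\bf Algorithm} {\it Subfield Decoder}\\
{\bf Input:} Polytope $P$, grid $S\subseteq(\F_{q_0}^*)^m$, word $y\in\F_q^S$, parameter $\eps$.\\
{\bf Output:} A polynomial in $\cL_q(P)$, or failure.
\begin{enumerate}
\item Put $b_i=\lfloor\eps s_i/(4m)\rfloor$ and $B=\prod_i[0,b_i]$.
\item Compute the space $\Lambda$ of all $v\in\F_{q_0}^S$ that are orthogonal to $\co{P+B}^0$ and to $g\,y_l$ for all $g\in\co B^0$ and $1\le l\le\nu$.
\item If exactly one polynomial in $\cL_q(P)$ agrees with $y$ on $\supp\Lambda$, output it. Otherwise report failure.
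\end{enumerate}

\begin{theorem}\label{thm:algorithm}
For every $m$ and $0<\eps\le1$ there are $M,c_0>0$ with the following property. Put $\beta=(\eps/4m)^m$, and let $q=q_0^\nu$ with $\nu\ge2(m+1)/\beta$. Let $S\subseteq(\F_{q_0}^*)^m$ be a grid with $s\ge M\ln n$, and let $P\subseteq\Box$. Assume that
\begin{enumerate}
\item every $S_i$ is a subgroup, or
\item $P\subseteq\prod_i[0,(1-\eps)s_i]$.
\end{enumerate}
Then, for $R+\eps\le p\le1$, the Subfield Decoder solves Problem~\ref{pr:errors} with probability at least $1-e^{-c_0s}-2q^{-\beta/2}$, using $O(\nu n^3)$ operations in $\F_{q_0}$.
\end{theorem}

\begin{proof}
Put $A=A_p$, $C=\co{P+B}^0$ and $z=y-\ev(f)$. Since $g(y_l-z_l)\in C$ for $g\in\co B^0$, we may replace $y_l$ by $z_l$ in the definition of $\Lambda$. In particular, $\Lambda$ contains every word of $C^\perp$ that is supported in $A$.

We first show that $\supp\Lambda\subseteq A$ with high probability. The words of $\co B^0$ take arbitrary values on any subgrid with sides of sizes $b_i+1$. A uniformly random such subgrid contains a given point with probability at least $\beta$. Hence
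\[
\rk_{\co B^0}(T)\ge\beta|T|\qquad\text{for all }T\subseteq S
\]
(compare \cite{NW15}). Fix $A$ and a non-zero vector $v$ on $S\setminus A$, with support $T$. The equations
\[
\sum_{x\in T}v(x)g(x)z_l(x)=0\qquad(g\in\co B^0,\ 1\le l\le\nu)
\]
impose at least $\nu\beta|T|$ independent linear conditions on the independent uniform variables $z_l(x)$. They hold with probability at most $q^{-\beta|T|}$. There are at most $(nq_0)^t\le q_0^{(m+1)t}\le q^{\beta t/2}$ vectors $v$ of weight $t$. So $\supp\Lambda\subseteq A$, except with probability at most $\sum_{t\ge1}q^{-\beta t/2}\le2q^{-\beta/2}$.

Next we show that $N_C(A)=\emptyset$, except with probability at most $e^{-c_0s}$. Note that $2\sum_ib_i/s_i\le\eps/2$. In case 1, the claim follows from Theorem~\ref{thm:basic} and a union bound over $x$. In case 2, for large $M$, the polytope $P+B$ lies in $\Box$, and its rate is at most $R+\eps/2$ by Lemma~\ref{lem:sum}. Put $p'=R+3\eps/4\le1-\eps/4$. If $x\in N_C(A_{p'})$ and $x\notin A_{p'}$, then $I_C(A_{p'})\ne0$. By monotonicity and independence,
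\[
\Pr[N_C(A)\ne\emptyset]\le\sum_{x\in S}\Pr[x\in N_C(A_{p'})]\le\frac{4n}{\eps}\Pr[I_C(A_{p'})\ne0],
\]
and the claim follows from Theorem~\ref{thm:erasures}.

Suppose that both events occur. For each $x\in A$, evaluation at $x$ is a linear combination, on $C$, of the evaluations at $A\setminus\{x\}$. This gives a word of $C^\perp$ that is supported in $A$ and is non-zero at $x$. Thus $\supp\Lambda=A$. The set $A$ determines $C\supseteq\co P^0$, and hence it determines $\co P$. So step 3 returns $f$.

Step 2 solves at most $(\nu+1)n$ linear equations in $n$ unknowns, and step 3 solves $\nu$ systems of size at most $n\times n$, all over $\F_{q_0}$. This gives the stated complexity.
\end{proof}

In particular, for fixed $m$ and $\eps$ and large $q_0$, a constant interleaving of any toric code on $(\F_{q_0}^*)^m$ can be decoded in cubic time from a fraction $1-R-\eps$ of random symbol errors.

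\section{Conclusion}

For a fixed number of variables, and on grids whose sides are large compared with $\ln n$, toric codes correct random erasures and random errors up to the fraction $1-R$, whatever the shape of the polytope. The proofs rest on the fact that multiplying by a variable adds few lattice points to a convex set. Two questions remain open. The first is whether Problem~\ref{pr:errors} can be solved up to capacity in polynomial time for $m\ge2$ without a subfield. The second is whether the bound of Theorem~\ref{thm:alldim} can be improved to a negative power of $s$, uniformly in $m$.

\end{document}
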